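# The Limits of Moment Matching for DropConnect Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

DropConnect inference computes two matrix-vector products, reads them as a mean and a variance, and replaces the random input of each unit by a Gaussian. We determine how accurate inference can become when the first $k$ entrywise powers of the weights and features are used. For a single unit with a fixed keep probability, in the worst case over all fan-ins and real weights, the optimal error is $\Theta(k^{-3})$ standard deviations for *relu* and $\Theta(k^{-3/2})$ for *tanh* and *sigmoid*. The lower bounds hold already at fan-in $k+3$. The upper bounds place no limit on the computation done after the $k$ products. They follow from a sharp stability theorem for weighted Bernoulli sums, whose proof also recovers the Sárközy–Szemerédi concentration bound.

## 1. Introduction

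A network trained with DropConnect (Wan et al., 2013) defines an average over exponentially many masks. Wan et al. approximate this average by Gaussian moment matching, as do Wang and Manning (2013) for Dropout. The central limit theorem supports the approximation when no few connections dominate a unit. Recent work in related settings propagates exact Gaussian moments (Kuang and Lin, 2026), higher cumulants (Wu et al., 2026) or characteristic functions (Thompson et al., 2026).

Known results do not settle what further moments are worth. For general distributions they help slowly: a Gaussian and its Gauss–Hermite quadrature can share $k$ moments while their distribution functions differ by order $k^{-1/2}$. For unweighted sums of Bernoulli variables with varying means, the error falls exponentially (Roos, 2000; Daskalakis and Papadimitriou, 2015). For sums of three-valued variables, Diakonikolas et al. (2016) show that moments can miss periodicity entirely, so matching them gives no control in total variation.

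The input of a DropConnect unit is a Bernoulli sum with arbitrary real weights. In this paper we find the optimal rates for this family, up to constant factors, for all three activations used by Wan et al. To our knowledge, neither rate was known.

## 2. Motivation

Consider unit $i$ of a layer $a((M\star W)v)$, where $\star$ is the entrywise product and the entries of $M$ are independent $\mathrm{Bernoulli}(p)$ variables. The bias counts as a masked weight. With $w_j=W_{ij}v_j$, the input of the unit is

$$u_w=\sum_j M_jw_j ,$$

and inference has to estimate $\mathbf E\,a(u_w)$. Every real vector $w$ can occur.

### 2.1. Gaussian Inference

Write $s_r(w)=\sum_jw_j^r$. The mean and variance of $u_w$ are

$$\mu=p\,s_1(w),\qquad \sigma^2=p(1-p)\,s_2(w).$$

Algorithm 2 of Wan et al. averages $a$ over samples from $\mathcal N(\mu,\sigma^2)$. However many samples it draws, it sees the unit only through $s_1$ and $s_2$.

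### 2.2. Higher-Order Inference

One product $(W^{\star r})(v^{\star r})$ computes $s_r$ for every unit of the layer. The $r$-th cumulant of $u_w$ is $s_r(w)$ times the $r$-th cumulant of $\mathrm{Bernoulli}(p)$, so $k$ products determine the first $k$ moments.

The converse holds when the first $k$ Bernoulli cumulants are nonzero. Otherwise, as at $p=1/2$ with $k\ge3$, the products carry more information than the moments. Our lower bounds cover both kinds of information. Our upper bounds use the products.

Section 3 defines the inference model and Section 4 states the bounds. Section 5 constructs the hard units, and the appendix proves the upper bounds.

## 3. Model Description

Fix $p\in(0,1)$ and $k\ge2$. Throughout, $c$ and $C$ denote positive constants that depend only on $p$.

1. **Rule.** An *order-$k$ rule* is any function of $s_1(w),\dots,s_k(w)$.
2. **Error.** For *tanh* and *sigmoid*, the error is the distance between the rule's output and $\mathbf E\,a(u_w)$. For *relu*, which is homogeneous, we divide this distance by $\sigma$.
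3. **Optimal error.** $\mathcal E_k(a)$ is the infimum over rules of the worst error over all nonzero real vectors $w$ of finite length.

Two vectors *agree to order $k$* if their values of $s_1,\dots,s_k$ are equal. Their lengths may differ.

## 4. Inference Error Bound

**Theorem 1 (Optimal Inference Error).** *For fixed $p\in(0,1)$ and all $k\ge2$,*

$$c\,k^{-3}\le\mathcal E_k(\mathit{relu})\le C\,k^{-3},$$

$$c\,k^{-3/2}\le\mathcal E_k(\mathit{tanh}),\ \mathcal E_k(\mathit{sigmoid})\le C\,k^{-3/2}.$$

*The lower bounds hold for vectors of length at most $k+3$, and also for the expected error of randomized rules.*

Error $\varepsilon$ therefore takes $\Theta(\varepsilon^{-1/3})$ of these products for *relu* and $\Theta(\varepsilon^{-2/3})$ for the other two activations. The upper bounds come from the following result, derived in the appendix.

**Theorem 2 (Stability).** *If $w$ and $\tilde w$ agree to order $k\ge2$, then for every real $b$,*

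$$|\Pr(u_w\le b)-\Pr(u_{\tilde w}\le b)|\le Ck^{-3/2},\tag{1}$$

$$|\mathbf E(u_w-b)_+-\mathbf E(u_{\tilde w}-b)_+|\le C\sigma k^{-3}.\tag{2}$$

To obtain an optimal rule, choose any $\tilde w$ with the observed power sums and output $\mathbf E\,a(u_{\tilde w})$. Eqn. 2 bounds the error for *relu*. For *tanh* and *sigmoid*, integrate Eqn. 1 against $a'$.

## 5. Hard Examples

We now prove the lower bounds in Theorem 1. The idea is to move integer weights off the integers without changing their power sums. We do so by altering the constant term of a polynomial, a classical device. Diakonikolas et al. (2016, Appendix B) give related examples.

### 5.1. Construction

Let $n$ be the even integer with $k<n\le k+2$. Put $w_j=j-n/2$ for $1\le j\le n$, and let $P(z)=\prod_j(z-w_j)$.

At the points $z_j=j-n/2+1/2$, $0\le j\le n$, the signs of $P$ alternate, and

$$\frac{|P(z_{j+1})|}{|P(z_j)|}=\frac{j+1/2}{n-j-1/2}.$$

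So $|P(z_j)|$ is smallest at $z_{n/2}=1/2$. For $0\le\theta<1$, the polynomial $P-\theta P(1/2)$ therefore has a root in every interval $(z_{j-1},z_j)$. Letting $\theta\to1$ shows that $P-P(1/2)$ has $n$ real roots, counted with multiplicity. Let $\tilde w$ list them.

By Newton's identities, $w$ and $\tilde w$ agree to order $n-1\ge k$. They have $ck^3\le\sigma^2\le Ck^3$ and $\mu=pn/2\le C\sigma$. All entries of $w$ are integers, while $\tilde w$ has an entry $1/2$. Hence

$$\mathbf E\,e^{2\pi iu_w}=1,\qquad|\mathbf E\,e^{2\pi iu_{\tilde w}}|\le|1-2p|=:1-\gamma .$$

For example, $n=4$ gives $w=(-1,0,1,2)$ and $\tilde w=(\frac12,\frac12,\frac12\pm\sqrt{5/2})$. Both have power sums $2,6,8$. At $p=1/2$ their expected *relu* outputs are $1.125$ and about $1.145$.

### 5.2. Separating the Outputs

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals 1 on $[-1,1]$ and vanishes outside $[-2,2]$. Set

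$$g(x)=e^{2\pi ix}\,\chi\!\left(\frac{\sqrt\gamma\,(x-\mu)}{2\sigma}\right).$$

By Chebyshev's inequality, the cutoff changes each of the two expectations above by at most $\gamma/4$. Thus $|\mathbf Eg(u_w)-\mathbf Eg(u_{\tilde w})|\ge\gamma/2$. We also have

$$g(x)=\int g''(b)(x-b)_+\,db=\frac12\int g'(b)\,\mathrm{sgn}(x-b)\,db,\qquad\int(|g'|+|g''|)\le C\sigma .$$

Let $a$ be *relu* or $\mathrm{sgn}$, and put $\delta(b)=\mathbf E\,a(u_w-b)-\mathbf E\,a(u_{\tilde w}-b)$. It follows that $|\delta(b)|\ge c/\sigma$ for some $|b|\le C\sigma$.

Append the masked bias $-b$ to both vectors. They still agree to order $k$, their standard deviation is at most $C\sigma$, and their expected outputs differ by $(1-p)\delta(0)+p\,\delta(b)$. Either this number or $\delta(0)$ has modulus at least $p|\delta(b)|/2$.

So some pair of length at most $k+3$ agrees to order $k$ and has expected outputs at least $c/\sigma$ apart. A rule cannot tell the two vectors apart, so its expected distance from the truth is at least half of this on one of them.

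For *relu*, dividing by the standard deviation gives error at least $c/\sigma^2\ge ck^{-3}$. For *tanh*, multiply the pair found for $\mathrm{sgn}$ by a large number $\rho$. Since $\tanh(\rho x)\to\mathrm{sgn}(x)$, the error is at least $c/\sigma\ge ck^{-3/2}$. The same follows for $\mathit{sigmoid}(x)=(1+\tanh(x/2))/2$. ∎

## 6. Discussion

Higher-order moment matching can remove the worst-case bias of Gaussian inference, but only at a polynomial rate. Weights in arithmetic progression are the obstruction, and Theorem 2 shows that no other weights are worse by more than a constant factor.

The results concern one unit with a given input. The *tanh* and *sigmoid* examples use large weights, so they do not exclude faster rates under a norm constraint. We have not determined the dependence on $p$, and we have not shown that an optimal rule can be evaluated efficiently.

## 7. Appendix

The proof shows that a concentrated sum forces gaps in the set of distances between its weights. The gaps let us build low-degree polynomials that are small at every weight. These polynomials turn equality of power sums into closeness of characteristic functions.

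Several ingredients are borrowed. Lemma 1 is a form of Esseen's (1945) smoothing argument. The level set and Plancherel count in Lemma 2 follow Halász (1977) and Nguyen and Vu (2011). The identity in Lemma 5 is the Christoffel function argument from the classical moment problem (Akhiezer, 1965). All steps are proved below.

### 7.1. Preliminaries

Write $e(x)=e^{2\pi ix}$, and let $\|x\|$ be the distance from $x$ to $\mathbb Z$. Fix

$$\lambda=p(1-p),\qquad\kappa=\lambda/8,\qquad K=\lceil256/\lambda\rceil,\qquad B=200^3(K+3).$$

Define

$$\varphi_w(t)=\mathbf E\,e(tu_w),\qquad\psi_w(t)=\sum_j|e(tw_j)-1|^2,\qquad q_w(T)=\frac1T\int_0^Te^{-\kappa\psi_w(t)}dt .$$

For $\zeta=e(x)-1$ we have $|\zeta|^2=-2\,\mathrm{Re}\,\zeta$, and so $|1+p\zeta|^2=1-\lambda|\zeta|^2$. Therefore

$$|\varphi_w|\le e^{-\lambda\psi_w/2}.\tag{3}$$

**Definition 1 (Gap Sequence).** *A gap sequence for a real vector $x$ is a list of triples $(\alpha_i,\beta_i,n_i)$, $0\le i\le r$, with*

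$$1=\alpha_0=\beta_0\le\alpha_1\le\beta_1\le\dots\le\alpha_r<\beta_r=\infty$$

*and integers $0=n_0\le\dots\le n_r$, such that no distance $|x_j-x_l|$ with $j,l>n_i$ lies in $(\alpha_i,\beta_i)$. Put*

$$J_i=\lfloor\alpha_i/\beta_{i-1}\rfloor,\qquad d_0=B,\qquad d_i=B(n_i+J_id_{i-1}).$$

*The cost of the sequence is $d_r$.*

**Definition 2 (Tame Polynomial).** *A polynomial is $\rho$-tame if it is a product of factors $1-z^2/y^2$ with real $y\ne0$, and has modulus at most 1 on $[-\rho,\rho]$.*

A tame polynomial has modulus at least 1 when $|\mathrm{Im}\,z|\ge|\mathrm{Re}\,z|$, because there $\mathrm{Re}\,z^2\le0$.

**Lemma 1 (Smoothing).** *Let $U,\tilde U$ be bounded random variables with equal means, and let $\varphi(t)=\mathbf E\,e(tU)$ and $\tilde\varphi(t)=\mathbf E\,e(t\tilde U)$. Suppose that an even function $h$ satisfies $|\varphi|,|\tilde\varphi|\le h$ and $|\varphi-\tilde\varphi|\le(t/T)^2h$ on $[-T,T]$. Put $Q=T^{-1}\int_0^Th$. Then for all $b$,*

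$$\Pr(U=b)\le CQ,\qquad|\Pr(U\le b)-\Pr(\tilde U\le b)|\le CQ,$$

$$|\mathbf E(U-b)_+-\mathbf E(\tilde U-b)_+|\le CQ/T .$$

*Proof.* Let $\xi$ be independent of $U,\tilde U$, with density proportional to $(\sin(\pi x/2)/x)^4$. It is symmetric with finite variance, and $\mathbf E\,e(t\xi)=0$ for $|t|\ge1$. By Fourier inversion, $U+\xi/T$ has density at most $2TQ$. Considering the event $|\xi|\le1$ gives

$$\Pr(|U-b|\le\rho/T)\le C(1+\rho)Q\qquad(\rho\ge0).$$

This proves the first claim. It also shows that adding $\xi/T$ to $U$ changes $\Pr(U\le b)$ by at most $CQ$. By symmetry of $\xi$, it changes $\mathbf E(U-b)_+$ by

$$\tfrac12\,\mathbf E\big(|\xi|/T-|U-b|\big)_+\le CQ/T .$$

The same holds for $\tilde U$. After smoothing, Fourier inversion bounds the two differences by

$$\int_{-T}^T\frac{|\varphi-\tilde\varphi|}{2\pi|t|}\,dt\le Q\qquad\text{and}\qquad\int_{-T}^T\frac{|\varphi-\tilde\varphi|}{4\pi^2t^2}\,dt\le\frac QT .$$

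The second uses the equal means, $y_+=(y+|y|)/2$, and $|y|=\int(1-\cos2\pi ty)/(2\pi^2t^2)\,dt$. ∎

### 7.2. Bound Derivation

**Lemma 2 (Concentration Forces Gaps).** *After its entries are reordered, every real vector $x$ has a gap sequence of cost at most $Cq^{-2/3}$, where $q=q_x(1)$.*

*Proof.* **A counting bound.** Let $A_L=\{t\in[0,1]:\kappa\psi_x(t)\le L\}$. We have $q\le\sum_{L\ge1}e^{1-L}|A_L|$ and $\sum_{L\ge1}e^{1-L}2^L<8$. So some integer $L\ge1$ has $|A_L|\ge2^Lq/8$. Put $A=A_L$, $\Lambda=L/\kappa\ge1$, and

$$\nu(y)=\Big(\frac1{|A|}\int_A|e(ty)-1|^2\,dt\Big)^{1/2}.$$

The function $\nu$ is even and subadditive, and $\sum_j\nu(x_j)^2\le\Lambda$. Order the entries by decreasing $\nu(x_j)$. Then for every integer $N\ge1$,

$$\nu(x_j-x_l)\le2\sqrt{\Lambda/N}\qquad(j,l>N).\tag{4}$$

Let $F(y)=\int_Ae(ty)\,dt$. If $\nu(y)\le1$, then $\mathrm{Re}\,F(y)\ge|A|/2$. Also

$$|F(y)|^2\le\int_y^{y+1}(|F|^2+2|FF'|),$$

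and by Plancherel this integrand has total integral at most $(1+4\pi)|A|\le14|A|$. Hence

$$\text{a 1-separated subset of }\{\nu\le1\}\text{ has at most }56/|A|\text{ points.}\tag{5}$$

**Choosing the gaps.** Set $N=\lceil q^{-2/3}\rceil$. Let $\Delta$ be the diameter of $\{x_j:j>N\}$, or 0 if this set is empty. If $\Delta\le1$, the sequence $(1,1,0),(1,\infty,N)$ has cost at most $CN$. Assume now that $\Delta>1$.

Put $b_0=1$ and $N_h=\lceil16^{h+1}B^2\Lambda\rceil$. For $h=1,2,\dots$, let $a_h$ be the minimum of $\Delta$ and all distances $|x_j-x_l|\ge b_{h-1}$ with $j,l>N_h$. Let $b_h=\min(2^ha_h,\Delta)$. Stop at the first $H$ with $b_H=\Delta$, and put $a_{H+1}=\Delta$.

Our gap sequence starts with $(1,1,0)$. It continues with those triples $(b_{h-1},a_h,N_h)$, $h\le H$, for which $a_h>Bb_{h-1}$. It ends with $(\Delta,\infty,N+N_H)$.

Write $G_i=\prod_{j=1}^i(B\alpha_j/\beta_{j-1})$. Unrolling the recursion for the cost gives

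$$d_r\le BG_r\Big(1+\sum_{i=1}^rn_i/G_i\Big).$$

If the $i$-th triple comes from step $h$, then $G_i\ge\prod_{l<h}(b_l/a_l)=2^{h(h-1)/2}$. Likewise $G_r\ge2^{H(H-1)/2}$. Since $\sum_hN_h2^{-h(h-1)/2}\le C\Lambda$,

$$d_r\le BN+C\Lambda G_r.\tag{6}$$

Now put $g_h=(b_h/a_h)\min(B,a_{h+1}/b_h)$. By the choice of the triples,

$$G_r=B\prod_{h=1}^H\frac{b_h}{a_h}\min\Big(B,\frac{a_h}{b_{h-1}}\Big)\le B^2\prod_{h=1}^Hg_h .$$

**Bounding the product.** Let $Z=\lceil\sqrt{N/\Lambda}/4\rceil$. Consider all sums $\sum_{h=1}^{H+1}m_ha_h$ with integer digits $0\le m_h<\lfloor g_h\rfloor$ for $h\le H$ and $0\le m_{H+1}<Z$.

Since $g_l\le a_{l+1}/a_l$, the digits below position $h$ contribute at most $a_h-a_1$. Different digit strings therefore give sums at least $a_1\ge1$ apart.

For $h\le H$, a digit $m_h$ can be nonzero only if $a_h<\Delta$. In that case $a_h$ is a distance between entries of index above $N_h$. By Eqn. 4 and $g_h\le2^hB$, every sum has

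$$\nu\le\sum_{h\ge1}2^hB\cdot2\sqrt{\Lambda/N_h}+(Z-1)\cdot2\sqrt{\Lambda/N}\le1 .$$

We have $g_h\ge2^h$ for $h<H$ and $g_H\ge1$. As $\frac12\prod_{h\ge1}(1-2^{-h})>\frac18$, there are at least $(Z/8)\prod_hg_h$ sums. Eqn. 5 now gives $G_r\le C\sqrt{\Lambda/N}/|A|$. Substituting in Eqn. 6,

$$d_r\le BN+\frac{CL^{3/2}}{2^Lq\sqrt N}\le Cq^{-2/3}.\qquad∎$$

**Lemma 3 (Multiplier).** *Let $s>0$, and let $J,D$ be positive integers. For $1\le m\le J$, let $Q_m$ be a product of $D$ factors $1-z^2/y^2$ with $|y|\in[ms,(m+1)s]$. There is a $(J+1)s$-tame polynomial $F$ of degree at most $96JD$ such that*

$$|F(x)|\le12^{-D}|Q_m(x)|\quad\text{for real }x\text{ with }|x|\in[ms,(m+1)s],\ 1\le m\le J .$$

*Proof.* Scale so that $s=1$, and let $N=4J$. Put $Q_m=(1-z^2/m^2)^D$ for $J<m\le N$. Arrange the factors of $\prod_{m\le N}Q_m$ in $D$ rows, each of the form $\prod_{m\le N}(1-z^2/y_m^2)$ with $y_m\in[m,m+1]$.

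Fix $x\in[\ell,\ell+1]$ with $1\le\ell\le J$. We use the identity $\prod_{m>\ell}(1-\ell^2/m^2)=\binom{2\ell}{\ell}^{-1}$ and the bound

$$\prod_{m>N}(1-y^2/m^2)^{-1}\le e^{2y^2/N}\qquad(|y|\le N/2).\tag{7}$$

In each row,

$$\prod_{m<\ell}\Big|1-\frac{x^2}{y_m^2}\Big|\le\prod_{m<\ell}\Big(\frac{(\ell+1)^2}{m^2}-1\Big)=\frac{\ell^2}{\ell+1}\binom{2\ell}{\ell},$$

$$\prod_{\ell<m\le N}\Big|1-\frac{x^2}{y_m^2}\Big|\le\prod_{m=\ell+2}^{N+1}\Big(1-\frac{\ell^2}{m^2}\Big)\le\frac{(\ell+1)^2}{2\ell+1}\binom{2\ell}{\ell}^{-1}e^{2\ell^2/N}.$$

So a row with its $\ell$-th factor removed has modulus at most $x^2e^{2x^2/N}$. Define

$$H(z)=(1-z^2/N^2)^{8N}\prod_{m\le N}(1-z^2/m^2)^3 .$$

The product formula for the sine and Eqn. 7 give $|H(x)|\le(\pi x)^{-3}e^{-2x^2/N}$.

The even polynomial $F=H^D\prod_{m\le N}Q_m$ has degree $24ND=96JD$, and it satisfies the stated inequality because $\pi^3>12$. Since $|Q_\ell(x)|\le3^D$, we get $|F|\le1$ for $1\le|x|\le J+1$. On $[-1,1]$ every factor lies in $[0,1]$. ∎

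**Lemma 4 (Peak Polynomial).** *Suppose that $x$ has a gap sequence of cost $d_r$. For every integer $b$ there is a real polynomial $P$ of degree at most $d_r$ such that*

$$|P(x_j)|\le\frac{\|x_j\|}{\max(1,|x_j-b|)}\quad\text{for all }j,$$

$$|P(z)|\ge\tfrac12|z-b|^K\quad\text{when }|\mathrm{Im}\,z|\ge|\mathrm{Re}\,z-b| .$$

*Proof.* Integer translations preserve distances and $\|\cdot\|$, so take $b=0$. Put $d_{-1}=0$, $D_0=K+3$ and $\Gamma_0=1$. For $i\ge1$ put

$$D_i=200J_id_{i-1},\qquad\Gamma_i=\Gamma_{i-1}(\alpha_i/\alpha_{i-1})^{d_{i-1}}.$$

Note that $d_{i-1}\le D_i\le d_i$. Call a nonempty set of entries an *$i$-cluster* if its indices exceed $n_i$ and its diameter is at most $\alpha_i$. By Definition 1, entries of index above $n_i$ whose mutual distances are below $\beta_i$ form an $i$-cluster.

**Step 1: one cluster.** We claim that for every $i$-cluster $S$ and integer $D\ge D_i$, there are $y_1,\dots,y_D$ in the convex hull of $S$ with

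$$\prod_{l=1}^D|x_j-y_l|\le\|x_j\|\,\alpha_i^D/\Gamma_i\qquad(x_j\in S).\tag{8}$$

For $i=0$, the nearest integer $\lfloor x_j+1/2\rfloor$ takes at most two values on $S$. Project these values onto the hull, and choose the remaining points anywhere in the hull.

For $i\ge1$, cut $S$ by half-open intervals of length $\beta_{i-1}$ into at most $2J_i$ parts. Each part is an $(i-1)$-cluster. Take $d_{i-1}$ points for each part by induction, and choose the rest anywhere in the hull. At $x_j$, the points of its own part contribute at most $\|x_j\|\alpha_{i-1}^{d_{i-1}}/\Gamma_{i-1}$. Every other point contributes at most $\alpha_i$. This gives Eqn. 8.

**Step 2: many clusters.** Say that a polynomial $R$ *handles* $x_j$ if $|R(x_j)|\le\|x_j\|$. Suppose that $\deg R\le D$, where $D\ge D_i$, and

$$|R|\le4^{d_{i-1}}\Gamma_i\quad\text{on }[-\alpha_i,\alpha_i].\tag{9}$$

Let $s\ge\alpha_i$, and suppose that at most one $i$-cluster is given in each interval $\pm[ms,(m+1)s]$, $1\le m\le J$. We claim that for some $(J+1)s$-tame $F$, the product $RF$ has degree at most $200JD$ and handles all these clusters.

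Form $Q_m$ from the $2D$ factors $1-z^2/y_l^2$ that Step 1 supplies for the two intervals $\pm[ms,(m+1)s]$. If an interval has no given cluster, use arbitrary points of it.

Let $x_j$ belong to one of these two clusters. A factor from its own cluster has modulus at most $6|x_j-y_l|/|x_j|$. A factor from the opposite interval has modulus at most 3. Chebyshev's bound on the growth of polynomials gives $|R(x_j)|\le4^{d_{i-1}}\Gamma_i(2|x_j|/\alpha_i)^D$. With Eqn. 8,

$$|R(x_j)Q_m(x_j)|\le4^{d_{i-1}}36^D\|x_j\|\le12^{2D}\|x_j\| .$$

Lemma 3, applied with $2D$ factors, proves the claim.

**Step 3: working outwards.** Start with $R_0=z^{K+1}(1-z^2)/2$. We maintain a polynomial $R_i$ with four properties:

- It is $R_0$ times a 1-tame polynomial.
- Its degree is at most $D_i$.
- It satisfies Eqn. 9.
- It handles every entry with $|x_j|\le\alpha_i$.

These hold for $i=0$. Given $R_i$, first multiply it by $1-z^2/x_j^2$ for each $j\le n_i$ with $|x_j|>\alpha_i$. These factors are $\alpha_i$-tame, and the entries concerned become roots.

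The other entries with $\alpha_i<|x_j|<\beta_i$ form at most two $i$-clusters, one of each sign. In each, the absolute values lie in $[s,2s]$, where $s>\alpha_i$ is the smallest of them. Apply Step 2 with $J=1$ to these clusters in order of increasing $s$. Tameness preserves Eqn. 9 and keeps earlier entries handled.

The resulting polynomial $R_i^+$ handles all entries with $|x_j|<\beta_i$, and

$$\deg R_i^+\le200^2(D_i+2n_i)\le d_i .$$

If $i<r$, apply Step 2 to $R_i^+$ with $s=\beta_i$, $J=J_{i+1}$ and $D=d_i$. As clusters, take the entries of index above $n_i$ in each interval $\pm[ms,(m+1)s)$. Call the product $R_{i+1}$. The multiplier is $\alpha_{i+1}$-tame, so $R_{i+1}$ handles all entries with $|x_j|\le\alpha_{i+1}$. Its degree is at most $D_{i+1}$. On $[-\alpha_{i+1},\alpha_{i+1}]$, Chebyshev's bound gives

$$|R_{i+1}|\le4^{d_{i-1}}\Gamma_i(2\alpha_{i+1}/\alpha_i)^{d_i}\le4^{d_i}\Gamma_{i+1}.$$

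This completes the induction.

Finally, let $P=R_r^+/z$. Since $\beta_r=\infty$, the polynomial $R_r^+$ handles every entry, which gives the first inequality when $|x_j|\ge1$. Moreover $P$ is $z^K(1-z^2)/2$ times a 1-tame polynomial. This gives the first inequality when $|x_j|\le1$, and also the second inequality. ∎

Fix $C_0$, depending only on $p$, so that the cost in Lemma 2 is at most $k/2$ whenever $q\ge\frac12C_0k^{-3/2}$.

**Lemma 5 (Analytic Statistics).** *Let $x,\tilde x$ agree to order $k$, with $q_x(1)\ge\frac12C_0k^{-3/2}$. Let $y\ge1$. If $f$ is analytic near the strip $|\mathrm{Im}\,z|\le y$ and $|f|\le1$ on the strip, then*

$$\Big|\sum_jf(x_j)-\sum_jf(\tilde x_j)\Big|\le16\,y^{-2K-1}\sum_j\|x_j\|^2,$$

*where the shorter vector is padded with zeros.*

*Proof.* Padding does not change $q_x$. After it, every polynomial of degree at most $k$ has the same sum over $x$ as over $\tilde x$. Put

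$$S(z)=\sum_j\frac1{z-x_j}-\sum_j\frac1{z-\tilde x_j}.$$

Take $z$ with $|\mathrm{Im}\,z|=y$, and let $b$ be an integer nearest to $\mathrm{Re}\,z$. Lemmas 2 and 4 supply a polynomial $P$ of degree at most $k/2$.

Both $P(X)^2$ and $(P(z)^2-P(X)^2)/(z-X)$ are polynomials in $X$ of degree at most $k$. Therefore $\sum_jP(\tilde x_j)^2=\sum_jP(x_j)^2$, and

$$P(z)^2S(z)=\sum_j\frac{P(x_j)^2}{z-x_j}-\sum_j\frac{P(\tilde x_j)^2}{z-\tilde x_j}.$$

It follows that

$$|S(z)|\le8\,y^{-2K-1}\sum_j\frac{\|x_j\|^2}{\max(1,|x_j-b|)^2}.$$

Since $\sum_{b\in\mathbb Z}\max(1,|x_j-b|)^{-2}\le6$, the integral of $|S|$ along either boundary line of the strip is at most $48y^{-2K-1}\sum_j\|x_j\|^2$.

By the residue theorem, the difference to be bounded is $(2\pi i)^{-1}\oint fS$ around a long rectangle in the strip. The vertical sides contribute nothing in the limit, because $S(z)\to0$ at infinity. Finally, $96/(2\pi)<16$. ∎

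**Lemma 6 (Characteristic Functions).** *There is $m_0$, depending only on $p$, with the following property. If $w,\tilde w$ agree to order $k$ and $q_w(T)\ge C_0k^{-3/2}$, then for $|t|\le T/m_0$,*

$$|\varphi_{\tilde w}(t)|\le e^{-\kappa\psi_w(t)},\qquad|\varphi_w(t)-\varphi_{\tilde w}(t)|\le3(t/T)^2e^{-\kappa\psi_w(t)}.$$

*Proof.* By symmetry take $t>0$. Put $m=\lceil T/t\rceil\ge m_0$, $x=mtw$ and $\tilde x=mt\tilde w$. Since $T\le mt\le2T$, we have $q_x(1)=q_w(mt)\ge q_w(T)/2$, so Lemma 5 applies.

Write $\psi=\psi_w(t)$, $\zeta(z)=e(z/m)-1$ and $\zeta_j=\zeta(x_j)$. Tildes denote the same quantities for $\tilde w$. We have $\|x_j\|\le m\|x_j/m\|\le m|\zeta_j|/4$, and so $\sum_j\|x_j\|^2\le m^2\psi/16$.

Consider the functions $f=\zeta$ and $f=\log(1+\omega\zeta)-\omega\zeta$, where $\omega$ is complex with $|\omega|\le1/4$. On the strip $|\mathrm{Im}\,z|\le m/10$ they are analytic and bounded by 3. For $m_0\ge10$ large enough, Lemma 5 gives

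$$\Big|\sum_jf(x_j)-\sum_jf(\tilde x_j)\Big|\le3\cdot10^{2K+1}m^{1-2K}\psi\le\varepsilon\psi,\qquad\varepsilon:=m^{-K}\le\tfrac14.\tag{10}$$

Taking $f=\zeta$ and real parts shows $|\tilde\psi-\psi|\le\psi/2$. With Eqn. 3, this proves the first claim, and also

$$|\varphi_w(t)-\varphi_{\tilde w}(t)|\le2e^{-\lambda\psi/4}.\tag{11}$$

Next consider the entire function $\Phi(\omega)=\prod_j(1+\omega\zeta_j)e^{-\omega\zeta_j}$ and its counterpart $\tilde\Phi$. Since $|(1+z)e^{-z}|\le e^{|z|^2/2}$, both have modulus at most $e^{3|\omega|^2\psi/4}$.

On $|\omega|=1/4$, Eqn. 10 gives $|\Phi-\tilde\Phi|\le\varepsilon\psi e^{\psi}\le\varepsilon e^{2\psi}$. On $|\omega|=4$ we have $|\Phi-\tilde\Phi|\le2e^{12\psi}$. Hadamard's three circles theorem and the maximum principle then give $|\Phi-\tilde\Phi|\le\sqrt{2\varepsilon}\,e^{7\psi}$ on the unit disc.

Now $\varphi_w(t)=\Phi(p)\exp(p\sum_j\zeta_j)$, and all $\zeta_j,\tilde\zeta_j$ have nonpositive real part. Using Eqn. 10 with $f=\zeta$ once more,

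$$|\varphi_w(t)-\varphi_{\tilde w}(t)|\le\sqrt{2\varepsilon}\,e^{7\psi}+\varepsilon\psi e^{\psi}\le3\sqrt\varepsilon\,e^{7\psi}.\tag{12}$$

Take the geometric mean of Eqns. 12 and 11 with weights $\lambda/64$ and $1-\lambda/64$. The result is at most $3\varepsilon^{\lambda/128}e^{-\lambda\psi/8}$. By the choice of $K$, $\varepsilon^{\lambda/128}\le m^{-2}\le(t/T)^2$. ∎

**Proof of Theorem 2.** We may assume $\sigma>0$. Let $\eta=C_0k^{-3/2}$. If $\eta\ge e^{-5}$, then $k$ is bounded in terms of $p$, and the trivial bounds $1$ and $2\sigma$ suffice. Assume $\eta<e^{-5}$.

If $q_w(T)>\eta$ for all $T$, then letting $T\to\infty$ in Lemma 6 shows that $u_w$ and $u_{\tilde w}$ have the same law.

Otherwise $q_w(T)=\eta$ for some $T$, because $q_w$ is continuous and tends to 1 at 0. Apply Lemma 1 with cutoff $T/m_0$ and $h=3e^{-\kappa\psi_w}$. Its hypotheses hold by Eqn. 3 and Lemma 6, and $Q\le3m_0\eta$. This proves Eqn. 1, and bounds the left side of Eqn. 2 by $C\eta/T$.

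For $0\le t\le1/\sigma$ we have $\kappa\psi_w(t)\le\pi^2t^2\sigma^2/2\le5$. Hence

$$\eta=q_w(T)\ge e^{-5}\min\big(1,1/(T\sigma)\big).$$

As $\eta<e^{-5}$, this forces $1/T\le e^5\sigma\eta$. So $C\eta/T\le C\sigma\eta^2$, which proves Eqn. 2. ∎

**Corollary 1.** *Let $k\ge2$. If $u_w$ has an atom of mass greater than $Ck^{-3/2}$, then $s_1(w),\dots,s_k(w)$ determine its law.*

*Proof.* Apply the first claim of Lemma 1 with $U=\tilde U=u_w$ and $h=e^{-\kappa\psi_w}$. For $C$ large enough, it gives $q_w(T)>C_0k^{-3/2}$ for every $T$. Now let $T\to\infty$ in Lemma 6. ∎

**Remark 1.** Suppose that $w$ has length $n\ge3$ and distinct entries. Small changes to the constant term of $\prod_j(z-w_j)$ give infinitely many real vectors that agree with $w$ to order $n-1$. Only finitely many of them produce the law of $u_w$, since each of their entries must then lie in its finite support. By Corollary 1, every atom of $u_w$ has mass $O(n^{-3/2})$. At $p=1/2$ this is the theorem of Sárközy and Szemerédi (1965).
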